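\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\renewcommand{\algorithmcfname}{Algorithmic Pattern}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}

\title{Adaptive Updates of a Multidimensional Penalty Parameter: Necessary and Sufficient Conditions for Convergence and Boundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the exact penalty method that increases a vectorial penalty parameter in proportion to the violation of the constraints. Dolgopolik proved its convergence for the nonnegative orthant of $\mathbb{R}^m$. He left open the case of general cones, and the question whether global exactness keeps the penalty parameters bounded. We solve both problems by means of a condition on the cone and its embedding into the dual cone, which we call the overlap property. Under this condition the method converges, and exactness implies norm convergence of the parameters for arbitrary step sizes. With normalised steps, exactness is equivalent to finite termination. The condition is also necessary. For the identity embedding in a Hilbert space it means that the cone has a bounded base, and for every such cone we find the worst-case number of iterations up to an absolute constant. The condition fails for pointwise state constraints. There, for bounded steps, an exact penalty weight guarantees boundedness of the parameters if and only if it is square integrable.
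\end{abstract}

\section{Introduction}

Exact penalization, which goes back to Eremin \cite{Eremin} and Zangwill \cite{Zangwill}, replaces a constrained problem by the minimization of a penalty function with the same solutions. The required size of the penalty is rarely known, so a method has to discover it. When there are many constraints, it is natural to give each one its own weight and to raise that weight only when the constraint is violated. Cone-valued penalty parameters were used by Lipp and Boyd \cite{LippBoyd}. Burachik, Kaya, and Price \cite{BKP} proposed violation-driven updates for a smoothed weighted $\ell_1$ penalty function.

Dolgopolik \cite{D} developed a general theory of the penalty functions $\Phi_\tau = f + \langle \tau, \varphi \rangle$, where the penalty term $\varphi$ takes values in a cone $K$ of a normed space. Given an embedding $i \colon K \to K^*$, he considered the method that computes a global minimizer $x_n$ of $\Phi_{\tau_n}$ and puts
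\begin{equation} \label{eq:Update}
  \tau_{n+1} = \tau_n + s_n i(\varphi(x_n)).
\end{equation}
His convergence theorem \cite[Thrm.~4]{D} concerns $K = \mathbb{R}^m_+$, with $s_n \ge \gamma$ or $s_n \ge \gamma / \| \varphi(x_n) \|$ for some $\gamma > 0$. Under lower semicontinuity assumptions it states that $\varphi(x_n) \to 0$, that limit points of $\{ x_n \}$ are optimal, and that $\Phi_\tau$ is globally exact if $\{ \tau_n \}$ is bounded and a limit point exists. Two problems are posed alongside this theorem. The first is to analyse \eqref{eq:Update} in the general case. The second \cite[Remark~6]{D} is to decide whether global exactness implies that $\{ \tau_n \}$ is bounded. The algorithmic characterisation of global exactness and the finite termination results \cite[Thrms.~2, 3, and 5]{D} concern other updates, which raise the parameter in all directions at once.

The closest later work known to us is the universal convergence theorem \cite{D2}. It takes the decay of infeasibility as a hypothesis, and is applied there to, among others, a scalar penalty method and the method of \cite{BKP}. Sufficiency of exactness for boundedness is noted in \cite[Remark~4]{D2} for scalar updates with a nonvanishing correction term. Dual convergence and finite termination are also known for modified subgradient methods based on sharp Lagrangians; see \cite{BIM}, and \cite{BL} for infinite dimensional problems. Those methods increase a scalar coefficient that penalizes the whole residual. The difficulty with \eqref{eq:Update} is that the penalty added at one iteration need not affect the violations that occur later.

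Our aim is to solve both problems of \cite{D} and to find the exact range of validity of its convergence theorem. We introduce the \emph{overlap property} of the pair $(K, i)$. It holds for the orthant, the semidefinite cone, and second order cones of any finite or infinite dimension. Under this property we prove all conclusions of \cite[Thrm.~4]{D} together with the missing converse, allowing inexact minimization and arbitrarily large steps (Theorem~\ref{thm:Main}). We then characterise global exactness through the purely adaptive update (Theorem~\ref{thm:Exactness}), show that the overlap property is necessary (Theorem~\ref{thm:Necessity}), and give matching upper and lower bounds on the number of iterations (Theorem~\ref{thm:Complexity}). For pointwise constraints the answer to the second problem is negative, and square integrability is the threshold (Theorem~\ref{thm:State}).

Two tools are borrowed from other fields. The selection argument in Lemma~\ref{lem:Key} is modelled on the usual proof of the infinite Ramsey theorem. Lemma~\ref{lem:Perceptron} adapts Novikoff's proof of the perceptron convergence theorem \cite{Novikoff}, and our constant $\rho$ is a margin in the sense of that theory (see \cite{RP}).

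Section~\ref{sect:Setting} fixes the setting and introduces the overlap property. Section~\ref{sect:Main} contains the main results. Section~\ref{sect:Beyond} describes what remains true without the overlap property.

\section{Vectorial Penalty Functions and the Overlap Property}
\label{sect:Setting}

We work in the framework of \cite{D}. Let $X$ be a metric space, $M, Q \subseteq X$, and $f \colon X \to \mathbb{R} \cup \{ +\infty \}$. The problem
\[
  \text{minimize} \enspace f(x) \quad \text{subject to} \quad x \in M \cap Q \eqno{(\mathcal{P})}
\]
is assumed to have a globally optimal solution and a finite optimal value $f_*$.

Let $K \ne \{ 0 \}$ be a closed convex pointed cone in a real normed space $Y$, and put $S = \{ v \in K \mid \| v \| = 1 \}$. The dual cone $K^* \subset Y^*$ induces an order $\preceq$ on $Y^*$. Denote by $K^*_+$ the set of functionals that are positive on $S$, and let
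\[
  p_K(\tau) = \inf_{v \in S} \langle \tau, v \rangle, \qquad K^*_{++} = \{ \tau \in Y^* \mid p_K(\tau) > 0 \}.
\]
The condition $K^*_{++} \ne \emptyset$ means that $K$ has a \emph{bounded base}, that is, the set $\{ y \in K \mid \langle \tau, y \rangle = 1 \}$ is bounded for some $\tau \in K^*_+$.

Penalty parameters are taken from a nonempty set $\mathcal{T} \subseteq K^*_+$ that is invariant under multiplication by positive numbers. By an \emph{embedding} we mean a positively homogeneous map $i \colon K \to K^*$ such that $\mathcal{T} + i(K) \subseteq \mathcal{T}$ and $\| i(y) \| \le L \| y \|$ for some constant $L$ and all $y \in K$. It need not be linear or continuous.

Let $\varphi \colon X \to K \cup \{ \infty \}$ vanish precisely on $M$, with the conventions $\| \infty \| = \langle \tau, \infty \rangle = +\infty$. For $\tau \in K^*_+$ put
\[
  \Phi_\tau(x) = f(x) + \langle \tau, \varphi(x) \rangle, \qquad \Theta(\tau) = \inf_{x \in Q} \Phi_\tau(x),
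\]
and let $\Theta_* = \sup_{\tau \in \mathcal{T}} \Theta(\tau)$. The function $\Theta$ is nondecreasing with respect to $\preceq$, and $\Theta \le f_*$.

A vector $\sigma \in \mathcal{T}$ is an \emph{exact penalty parameter} if for all $\tau \succeq \sigma$ the minimizers of $\Phi_\tau$ on $Q$ are precisely the globally optimal solutions of $(\mathcal{P})$. If such a vector exists, $\Phi_\tau$ is \emph{globally exact}. It is \emph{locally exact} at a solution $x_*$ if $x_*$ is a local minimizer of $\Phi_\sigma$ on $Q$ for some $\sigma \in \mathcal{T}$.

If $\Theta(\sigma) = f_*$ and $\tau - \sigma \in K^*_+$, then $\Phi_\tau > f_*$ on $Q \setminus M$. Hence every such $\tau \in \mathcal{T}$ is an exact penalty parameter. Taking $\tau = 2\sigma$ we recover \cite[Lemma~1]{D}:
\begin{equation} \label{eq:Exact}
  \Phi_\tau \text{ is globally exact} \iff \Theta(\sigma) = f_* \text{ for some } \sigma \in \mathcal{T}.
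\end{equation}

The number $\langle i(u), v \rangle$ measures how much an update caused by the violation $u$ penalizes the violation $v$. This motivates our main definition.

\begin{definition}
A sequence $\{ v_n \} \subset S$ is \emph{asymptotically disjoint} if
\[
  \lim_{j \to \infty} \, \sup_{n > j} \, \langle i(v_j), v_n \rangle = 0.
\]
The pair $(K, i)$ has the \emph{overlap property} if $S$ contains no such sequence.
\end{definition}

We say that $i$ is \emph{generated by an inner product} if $\langle i(y), z \rangle = (y, z)$ for an inner product on $Y$ whose norm satisfies $| \cdot | \le \| \cdot \|$. Then $(y, z) \ge 0$ and $\| i(y) \| \le |y|$ for all $y, z \in K$, and we define
\[
  \rho = \inf \big\{ |z| \bigm| z \in \co S \big\}.
\]
The \emph{Hilbert case} is the one in which $Y$ is a Hilbert space, $K \subseteq K^*$, $i$ is the identity, and $\mathcal{T} = K^*_+$.

\begin{proposition} \label{prp:Overlap}
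\begin{enumerate}
\item If $K$ is finite dimensional and $i$ is continuous, then the overlap property holds iff $\langle i(v), v \rangle > 0$ for all $v \in S$.
\item The overlap property implies that $\mathcal{T} \cap K^*_{++} \ne \emptyset$.
\item If $i$ is generated by an inner product, then the overlap property holds iff $\rho > 0$.
\item In the Hilbert case $\rho \ge p_K(\tau) / \| \tau \|$ for all $\tau \in K^*_+$, and the overlap property holds iff $K$ has a bounded base.
\end{enumerate}
\end{proposition}

\begin{proof}
1. If $\langle i(v), v \rangle = 0$ for some $v \in S$, then the constant sequence $v$ is asymptotically disjoint. Conversely, an asymptotically disjoint sequence has a subsequence converging to some $v \in S$, and $\langle i(v), v \rangle = \lim_k \langle i(v_{n_k}), v_{n_{k+1}} \rangle = 0$.

2. Suppose that $p_K$ vanishes on $\mathcal{T}$, and fix $\tau \in \mathcal{T}$. Choose $v_n \in S$ successively so that $\langle \tau + \sum_{j < n} i(v_j), v_n \rangle \le 1/n$. All terms are nonnegative, so $\{ v_n \}$ is asymptotically disjoint.

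3. For every $w \in K$ one has
\begin{equation} \label{eq:Margin}
  \inf_{v \in S} (w, v) = \inf_{z \in \co S} (w, z) \le \rho |w|.
\end{equation}
If $\rho = 0$, we can therefore choose $v_n \in S$ with $(\sum_{j < n} v_j, v_n) \le 1/n$, and this sequence is asymptotically disjoint. Conversely, let $\{ v_n \}$ be asymptotically disjoint. The average $z_N$ of $v_{N+1}, \ldots, v_{2N}$ satisfies $|z_N|^2 \le 1/N + \sup_{n > j > N} (v_j, v_n) \to 0$, so $\rho = 0$.

4. For $z \in \co S$ one has $\| \tau \| |z| \ge \langle \tau, z \rangle \ge p_K(\tau)$. It remains to apply statements 2 and 3.
\end{proof}

\begin{example}
Let $Y$ be Euclidean, $K$ be arbitrary, $\mathcal{T} = K^*_+$, and $i$ be the metric projection onto $K^*$. Then $\langle i(y), y \rangle = \| i(y) \|^2$, and $i(y) = 0$ only for $y \in -K$. Since $K$ is pointed, the overlap property holds.
\end{example}

\begin{example} \label{ex:Cones}
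Consider the Hilbert case. For $\mathbb{R}^m_+$, and for the cone of positive semidefinite matrices of order $m$ with the Frobenius norm, one has $\rho^2 = 1/m$. The lower bound follows by taking as $\tau$ the vector of ones or the identity matrix. The upper bound follows by averaging $m$ orthogonal elements of $S$. In the same way $\rho^2 = 1/2$ for the second order cone $\{ (a, z) \in \mathbb{R} \times H \mid a \ge \| z \| \}$ over any Hilbert space $H \ne \{ 0 \}$. The positive cones of $\ell_2$ and $L^2(0,1)$ contain infinite orthonormal sequences, so for them $\rho = 0$.
\end{example}

\begin{example} \label{ex:State}
As in \cite[Example~3]{D}, a pointwise constraint $g(x(t), t) \le 0$, $t \in [0,1]$, leads to the space $Y = C[0,1]$ and the cone $K$ of nonnegative functions. We equip $Y$ with the uniform norm. The set $\mathcal{T}$ consists of the a.e.\ positive functions $\tau \in L^1$, with $\langle \tau, y \rangle = \int_0^1 \tau y \, dt$, and the norm of $\tau$ in $Y^*$ is its $L^1$ norm. The embedding $i(y) = y$ is generated by the inner product of $L^2$. Functions with disjoint supports show that the overlap property fails.
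\end{example}

\section{Adaptive Penalty Updates and Global Exactness}
\label{sect:Main}

The method is given in Algorithmic Pattern~\ref{alg:Adaptive}. For $\varepsilon_n \equiv 0$ it coincides with \cite[Algorithmic Pattern~2]{D}.

\begin{algorithm}[ht!]
\caption{Penalty Method with Adaptive Updates and Tolerances}
\label{alg:Adaptive}

\noindent\textbf{Initial data.} Take $\tau_1 \in \mathcal{T}$ with $\Theta(\tau_1) > -\infty$ and tolerances $\varepsilon_n \ge 0$ with $\varepsilon_n \to 0$. Put $n := 1$.

\noindent\textbf{Main Step.} Find $x_n \in Q$ with $\Phi_{\tau_n}(x_n) \le \Theta(\tau_n) + \varepsilon_n$. If $x_n \in M$ and $\varepsilon_n = 0$, \textbf{Stop}. Otherwise pick $s_n > 0$, define $\tau_{n+1}$ by \eqref{eq:Update}, increase $n$ by one, and repeat.
\end{algorithm}

A \emph{run} is a sequence generated by this pattern that is either infinite or terminates at the stopping test. It is \emph{error-free} if $\varepsilon_n \equiv 0$. As in \cite{D}, speaking of an error-free run presupposes that its subproblems have solutions. We write
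\[
  y_n = \varphi(x_n) \in K, \quad h_n = s_n \| y_n \|, \quad \Delta = f_* - \Theta(\tau_1) + \sup_n \varepsilon_n,
\]
and $u_n = y_n / \| y_n \|$ when $y_n \ne 0$. Both step size rules of \cite[Thrm.~4]{D} are covered by the condition
\begin{equation} \label{eq:Steps}
  h_n \ge \gamma \min\{ 1, \| y_n \| \} \quad \text{for some } \gamma > 0 \text{ and all } n.
\end{equation}
If $\sigma \in \mathcal{T}$ and $\Theta(\sigma)$ is finite, then
\begin{equation} \label{eq:Basic}
  \langle \tau_n - \sigma, y_n \rangle = \Phi_{\tau_n}(x_n) - \Phi_\sigma(x_n) \le \Theta(\tau_n) - \Theta(\sigma) + \varepsilon_n.
\end{equation}
In particular,
\begin{equation} \label{eq:Delta}
  \langle \tau_n - \tau_1, y_n \rangle \le \Delta.
\end{equation}

The analysis rests on the following lemma, which puts no restriction on the step sizes.

\begin{lemma} \label{lem:Key}
Let the overlap property hold, $C \ge 0$, and $J$ be a set of indices of an infinite run such that $\langle \tau_n - \tau_1, y_n \rangle \le C \| y_n \|$ for all $n \in J$. Then $\sum_{n \in J} h_n < +\infty$.
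\end{lemma}

\begin{proof}
We may discard the indices with $y_n = 0$. Since $i$ is positively homogeneous and takes values in $K^*$,
\begin{equation} \label{eq:Sum}
  \sum_{j \in J, \, j < n} h_j \langle i(u_j), u_n \rangle \le \langle \tau_n - \tau_1, u_n \rangle \le C \quad \forall n \in J.
\end{equation}
Call a set $I \subseteq J$ \emph{heavy} if $\sum_{n \in I} h_n = +\infty$, and suppose that $J_1 = J$ is heavy.

Given a heavy set $J_k$, choose a finite set $F \subset J_k$ with $\sum_{j \in F} h_j > kC$. By \eqref{eq:Sum}, for each $n \in J_k$ with $n > \max F$ there is $j \in F$ such that $\langle i(u_j), u_n \rangle \le 1/k$. These indices $n$ form a heavy set, and $F$ is finite. Hence for some $j_k \in F$ the set
\[
  J_{k+1} = \big\{ n \in J_k \bigm| n > \max F, \enspace \langle i(u_{j_k}), u_n \rangle \le 1/k \big\}
\]
is heavy. This defines $J_k$ and $j_k$ for all $k$. For $l > k$ one has $j_l \in J_l \subseteq J_{k+1}$, so $\langle i(u_{j_k}), u_{j_l} \rangle \le 1/k$. Thus $\{ u_{j_k} \}$ is asymptotically disjoint, a contradiction.
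\end{proof}

\begin{theorem} \label{thm:Main}
Let the overlap property hold. Then every infinite run satisfying \eqref{eq:Steps} has the following properties.
\begin{enumerate}
\item $\varphi(x_n) \to 0$, $\langle \tau_n, \varphi(x_n) \rangle \to 0$, $f(x_n) \to \Theta_*$, and $\Theta(\tau_n) \to \Theta_*$.
\item Let $Q$ be closed, and let $f$ and $\| \varphi(\cdot) \|$ be lower semicontinuous (l.s.c.) on $Q$. Then every limit point of $\{ x_n \}$ is a globally optimal solution of $(\mathcal{P})$. If a limit point exists, then $\Theta_* = f_*$.
\item If $\sum s_n \varepsilon_n < +\infty$, then the following conditions are equivalent:
\begin{enumerate}
\item $\Theta$ attains its supremum on $\mathcal{T}$;
\item $\sum s_n \| \varphi(x_n) \| < +\infty$;
\item $\{ \tau_n \}$ converges in norm;
\item $\{ \tau_n \}$ is bounded.
\end{enumerate}
When they hold, the limit $\tau_*$ of $\{ \tau_n \}$ satisfies $\Theta(\tau_*) = \Theta_*$.
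\item If $\sum s_n \varepsilon_n < +\infty$, then $\Phi_\tau$ is globally exact if and only if $\{ \tau_n \}$ is bounded and $f(x_n) \to f_*$. In this case every $\tau \in \mathcal{T}$ with $\tau - \tau_* \in K^*_+$ is an exact penalty parameter.
\end{enumerate}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) hold without condition \eqref{eq:Steps}.
\end{theorem}

\begin{proof}
1. Fix $\eta \in (0, 1]$ and let $J = \{ n \mid \| y_n \| \ge \eta \}$. By \eqref{eq:Delta}, Lemma~\ref{lem:Key} applies with $C = \Delta / \eta$. Since $h_n \ge \gamma \eta$ on $J$, this set is finite. Thus $y_n \to 0$.

The passage from feasibility to optimality is standard (cf.\ \cite{D2}). For every $\sigma \in \mathcal{T}$ one has $f(x_n) \ge \Theta(\sigma) - \langle \sigma, y_n \rangle$, so $\liminf f(x_n) \ge \Theta_*$. Since $\tau_n \in \mathcal{T}$, one also has
\[
  f(x_n) \le f(x_n) + \langle \tau_n, y_n \rangle \le \Theta(\tau_n) + \varepsilon_n \le \Theta_* + \varepsilon_n.
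\]
The other three limits follow.

2. A limit point $x_*$ belongs to $Q$ and satisfies $\varphi(x_*) = 0$. Therefore $f_* \le f(x_*) \le \lim f(x_n) = \Theta_* \le f_*$.

3. Let (a) hold, with maximizer $\sigma$. By \eqref{eq:Basic},
\[
  \langle \tau_n - \tau_1, y_n \rangle \le \langle \tau_n, y_n \rangle \le \| \sigma \| \| y_n \| + \varepsilon_n.
\]
Hence Lemma~\ref{lem:Key} applies to $J = \{ n \mid \varepsilon_n \le \| y_n \| \}$ with $C = \| \sigma \| + 1$. For $n \notin J$ one has $h_n \le s_n \varepsilon_n$. This proves (b). Next, (b) implies (c), because $\| \tau_{n+1} - \tau_n \| \le L h_n$ and $Y^*$ is complete. Neither step uses \eqref{eq:Steps}. Clearly (c) implies (d).

Let (d) hold. By Proposition~\ref{prp:Overlap} and scaling, there is $\sigma \in \mathcal{T}$ with $p_K(\sigma) \ge \sup_n \| \tau_n \|$. Then $\sigma \succeq \tau_n$ for all $n$, so $\Theta(\sigma) \ge \lim \Theta(\tau_n) = \Theta_*$. This is (a). Finally, $\tau_n \preceq \tau_* \preceq \sigma$ for all $n$, which gives $\tau_* \in K^*_+$ and $\Theta(\tau_*) = \Theta_*$.

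4. By \eqref{eq:Exact}, global exactness means that (a) holds and $\Theta_* = f_*$. It remains to apply statements 1 and 3 and the observation preceding \eqref{eq:Exact}.
\end{proof}

\begin{remark}
For $K = \mathbb{R}^m_+$ and $\varepsilon_n \equiv 0$ the theorem contains \cite[Thrm.~4]{D}. It also answers the question of \cite[Remark~6]{D} affirmatively: if $\Phi_\tau$ is globally exact, then $\{ \tau_n \}$ converges for \emph{every} choice of $s_n > 0$.
\end{remark}

We next characterise global exactness by the behaviour of a single run. The result shows that under the overlap property, with normalised steps, the correction term $\delta \tau_1$ of \cite[Thrm.~5]{D} can be dropped.

\begin{theorem} \label{thm:Exactness}
Let the overlap property hold, $Q$ be closed, and $f$ and $\| \varphi(\cdot) \|$ be l.s.c.\ on $Q$. For any error-free run with $h_n \ge \gamma > 0$ at every update, the following conditions are equivalent:
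\begin{enumerate}
\item $\Phi_\tau$ is globally exact;
\item the penalty parameters of the run are bounded;
\item the run terminates;
\item $\Phi_\tau$ is locally exact at every globally optimal solution of $(\mathcal{P})$, and the sequence $\{ x_n \}$ is finite or has a limit point.
\end{enumerate}
The last point of a terminating run is a globally optimal solution of $(\mathcal{P})$.
\end{theorem}

\begin{proof}
An infinite run has $\sum h_n = +\infty$. Hence Theorem~\ref{thm:Main} gives $1 \Rightarrow 2 \Rightarrow 3$. If the run stops at $x_n$, then $f_* \le f(x_n) = \Theta(\tau_n) \le f_*$. So $x_n$ is optimal, and $3 \Rightarrow 1$ by \eqref{eq:Exact}. Conditions 1 and 3 together imply 4.

Suppose that 4 holds and the run is infinite. Let $x_*$ be a limit point of $\{ x_n \}$. It is optimal by Theorem~\ref{thm:Main}, so there are $\sigma \in \mathcal{T}$ and a neighbourhood $U$ of $x_*$ such that $\Phi_\sigma \ge f_*$ on $U \cap Q$. For $n \in J = \{ n \mid x_n \in U \}$ one has
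\[
  \langle \tau_n - \sigma, y_n \rangle = \Theta(\tau_n) - \Phi_\sigma(x_n) \le 0.
\]
Lemma~\ref{lem:Key} with $C = \| \sigma \|$ and the bound $h_n \ge \gamma$ show that $J$ is finite. This contradicts the choice of $x_*$, so $4 \Rightarrow 3$.
\end{proof}

The overlap property is necessary for these results even within a simple class of linear problems. Let $\{ z_k \} \subset K \setminus \{ 0 \}$ and $\{ b_k \} \subset \mathbb{R}$ be bounded sequences. Let $X$ be the space of finitely supported real sequences with the $\ell_1$ norm and unit vectors $e_k$. Put
\[
  M = \{ 0 \}, \quad Q = \co\{ 0, e_1, e_2, \ldots \}, \quad f(x) = - \sum_k b_k x^{(k)}, \quad \varphi(x) = \sum_k |x^{(k)}| z_k.
\]
We call this a \emph{model problem}. Here $Q$ is closed, $f$ and $\varphi$ are Lipschitz continuous, and $f_* = 0$. Since $\Phi_\tau$ is linear on $Q$,
\[
  \Phi_\tau(e_k) = \langle \tau, z_k \rangle - b_k, \qquad \Theta(\tau) = \min\Big\{ 0, \inf_k \Phi_\tau(e_k) \Big\}.
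\]

\begin{theorem} \label{thm:Necessity}
Suppose that the overlap property fails, and let $\tau_1 \in \mathcal{T}$ be any initial parameter.
\begin{enumerate}
\item Some model problem has an infinite run with $s_n \equiv 1$ and $\varepsilon_n = 2^{-n}$ such that $\| \varphi(x_n) \| \equiv 1$.
\item If $\mathcal{T} \cap K^*_{++} \ne \emptyset$, then some model problem with a globally exact penalty function has an infinite error-free run with $h_n \equiv 1$.
\item Let $i$ be generated by an inner product and $\mathcal{T} + \cl i(K) \subseteq \mathcal{T}$, as in Examples~\ref{ex:Cones} and \ref{ex:State}. Then some model problem with a globally exact penalty function has an infinite error-free run with $s_n \equiv 1$ and $\| \varphi(x_n) \| \equiv 1$. In the Hilbert case $\| \tau_n \| \to \infty$ along this run.
\end{enumerate}
\end{theorem}

\begin{proof}
In each part we choose $v_k \in S$ and construct a run with
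\[
  x_n = e_n, \qquad \tau_n = \tau_1 + \sum_{j < n} i(v_j).
\]

1. Passing to a subsequence of an asymptotically disjoint sequence, we obtain $\{ v_k \}$ with $\langle i(v_j), v_k \rangle \le 2^{-j-1}$ for $k > j$. Then
\begin{equation} \label{eq:Tail}
  \langle \tau_k - \tau_n, v_k \rangle \le 2^{-n} \quad \forall k, n \in \mathbb{N},
\end{equation}
the left-hand side being nonpositive for $k \le n$. Put $z_k = v_k$ and $b_k = \langle \tau_k, v_k \rangle + 1$. By \eqref{eq:Tail} the sequence $\{ b_k \}$ is bounded and $\Theta(\tau_n) \ge -1 - 2^{-n}$. Since $\Phi_{\tau_n}(e_n) = -1$, the choice $x_n = e_n$ is admissible.

2. Suppose first that $\langle i(v), v \rangle = 0$ for some $v \in S$. Take $v_k = z_k = v$, $b_k = \langle \tau_1, v \rangle + 1$, and $s_n \equiv 1$. Then $\Phi_{\tau_n}(e_k) = -1$ for all $n$ and $k$, so $e_n$ is a minimizer.

Otherwise take $\{ v_k \}$ from part 1, and let $a_k = \langle i(v_k), v_k \rangle \in (0, L]$. Define a decreasing sequence by $\beta_1 = 1$ and $\beta_{k+1} = \beta_k a_k / (1 + L)$. Put $z_k = \beta_k v_k$, $b_k = \langle \tau_{k+1}, z_k \rangle$, and $s_n = 1/\beta_n$. Then
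\[
  \Phi_{\tau_n}(e_k) = \beta_k \langle \tau_n - \tau_{k+1}, v_k \rangle.
\]
This number is nonnegative for $k < n$ and equals $-\beta_n a_n$ for $k = n$. For $k > n$ it is at least $-\beta_k (1 + L) \ge -\beta_n a_n$ by \eqref{eq:Tail}. So $e_n$ is a minimizer.

In both cases $h_n \equiv 1$ and $0 \le b_k \le (\| \tau_1 \| + 1 + L) \| z_k \|$. Hence $\Theta(\sigma) = 0$ for any $\sigma \in \mathcal{T}$ with $p_K(\sigma) \ge \| \tau_1 \| + 1 + L$, and $\Phi_\tau$ is globally exact.

3. Here $\rho = 0$. Put $\kappa = \inf_{v \in S} |v|$ and $r_0 = 1$. Given $w_k = \sum_{j < k} v_j$ and $r_{k-1} > 0$, use \eqref{eq:Margin} to choose $v_k \in S$ with $(w_k, v_k) \le r_{k-1} / 2$. If $\kappa = 0$, require also that $|v_k| \le 2^{-k}$, which is possible since $(w_k, v) \le |w_k| |v|$. Put $r_k = \min\{ |v_k|^2, r_{k-1}/2 \}$. Then $0 < r_k \le 2^{-k}$ and
\begin{equation} \label{eq:rk}
  (w_k, v_k) + r_k \le r_{k-1}.
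\end{equation}
Let $z_k = v_k$ and $b_k = \langle \tau_k, v_k \rangle + r_k \in (0, \| \tau_1 \| + 1]$, so that
\[
  \Phi_{\tau_n}(e_k) = (w_n - w_k, v_k) - r_k.
\]
For $k < n$ this is at least $|v_k|^2 - r_k \ge 0$. For $k = n$ it equals $-r_n$. For $k > n$ it is at least $-r_{k-1} \ge -r_n$ by \eqref{eq:rk}. So $e_n$ is a minimizer.

To prove exactness, put $\sigma = \tau_1 + \sum_k \lambda_k i(v_k)$, where $\lambda_k = r_{k-1} / \kappa^2$ if $\kappa > 0$ and $\lambda_k = 1$ if $\kappa = 0$. The series converges absolutely, so $\sigma \in \mathcal{T}$. The number $\langle \sigma - \tau_1, v_k \rangle$ is at least $r_{k-1}$ in the first case and at least $(w_k, v_k) + |v_k|^2$ in the second. In both cases $\langle \sigma, v_k \rangle \ge b_k$ for all $k$, that is, $\Theta(\sigma) = 0$.

Finally, in the Hilbert case $\| \tau_{n+1} - \tau_1 \|^2 = |w_{n+1}|^2 \ge n$.
\end{proof}

Combining Proposition~\ref{prp:Overlap} with Theorems~\ref{thm:Main} and \ref{thm:Necessity} gives a geometric answer to both problems of \cite{D}.

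\begin{corollary}
In the Hilbert case the following statements are equivalent:
\begin{enumerate}
\item $K$ has a bounded base;
\item for every problem, $\varphi(x_n) \to 0$ along every infinite error-free run satisfying \eqref{eq:Steps};
\item whenever $\Phi_\tau$ is globally exact, every error-free run has bounded penalty parameters;
\item whenever $\Phi_\tau$ is globally exact, every error-free run with $\inf_n h_n > 0$ terminates.
\end{enumerate}
\end{corollary}

We turn to the number of iterations. For embeddings generated by an inner product, Lemma~\ref{lem:Key} has a quantitative form. Truncating the steps in Novikoff's argument makes an upper bound on them unnecessary.

\begin{lemma} \label{lem:Perceptron}
Let $i$ be generated by an inner product, $C \ge 0$, and $r > 0$. Let $J$ be a set of indices of a run such that $y_n \ne 0$ and $\langle \tau_n - \tau_1, u_n \rangle \le C$ for all $n \in J$. If $|z| \ge r$ for all $z \in \co\{ u_n \mid n \in J \}$, then
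\[
  \sum_{n \in J} \min\{ h_n, \lambda \} \le \frac{2C + \lambda}{r^2} \quad \forall \lambda > 0.
\]
\end{lemma}

\begin{proof}
We may assume that $J$ is finite and nonempty. Put $\theta_n = \min\{ h_n, \lambda \}$ and $A = \sum_{n \in J} \theta_n$. Inequality \eqref{eq:Sum} holds as before, and $(u_j, u_n) \ge 0$. Therefore
\[
  r^2 A^2 \le \Big| \sum_{n \in J} \theta_n u_n \Big|^2
  = \sum_{n \in J} \theta_n \Big( 2 \sum_{j \in J, \, j < n} \theta_j (u_j, u_n) + \theta_n |u_n|^2 \Big)
  \le (2C + \lambda) A. \qedhere
\]
\end{proof}

If $\Phi_\tau$ is globally exact, then by \eqref{eq:Exact} there is $c > 0$ such that
\begin{equation} \label{eq:Level}
  \Phi_{\tau_1}(x) + c \| \varphi(x) \| \ge f_* \quad \forall x \in Q.
\end{equation}

\begin{theorem} \label{thm:Complexity}
Let $i$ be generated by an inner product, $\rho > 0$, $\tau_1 \in \mathcal{T}$, and $c, \gamma > 0$.
\begin{enumerate}
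\item If \eqref{eq:Level} holds, then every error-free run with $h_n \ge \gamma$ terminates after at most $(1 + 2c/\gamma) / \rho^2$ updates.
\item There is a problem satisfying \eqref{eq:Level} for which every error-free run with $h_n \equiv \gamma$ makes at least $\xi^2 / \rho^2$ updates, where $\xi > 0$ and $\xi^2 + \xi = c / \gamma$.
\end{enumerate}
The ratio of the two bounds is at most $5$ for $c \ge 2\gamma$ and tends to $2$ as $c / \gamma \to \infty$.
\end{theorem}

\begin{proof}
1. By \eqref{eq:Level}, $\langle \tau_n - \tau_1, y_n \rangle = \Theta(\tau_n) - \Phi_{\tau_1}(x_n) \le c \| y_n \|$. Apply Lemma~\ref{lem:Perceptron} to the set of all updates with $C = c$, $r = \rho$, and $\lambda = \gamma$.

2. Choose $r > \rho$ with $\xi^2 / r^2 > \lceil \xi^2 / \rho^2 \rceil - 1$. There are a finite set $F \subset S$ and $z \in \co F$ with $|z| \le r$. Put
\[
  X = Q = F \cup \{ 0 \}, \quad M = \{ 0 \}, \quad \varphi(x) = x, \quad f(x) = - \langle \tau_1, x \rangle - c \| x \|.
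\]
Then $f_* = 0$ and \eqref{eq:Level} holds. On this problem the method reduces to the minimum overlap rule of Krauth and M\'{e}zard \cite{KM}. Indeed, after $n$ updates one has $\Phi_{\tau_{n+1}}(v) = \gamma (w_n, v) - c$ for $v \in F$, where $w_n = u_1 + \ldots + u_n$ and $w_0 = 0$. If another update is made, then $u_{n+1}$ minimizes $(w_n, \cdot)$ on $F$. Hence $(w_n, u_{n+1}) \le (w_n, z) \le r |w_n|$, and
\[
  |w_{n+1}|^2 \le (|w_n| + r)^2 + 1.
\]
By induction, $|w_n| \le rn + \sqrt{n}$. If the run stops after $N$ updates, then $\gamma (w_N, v) \ge c$ for all $v \in F$, and so
\[
  c / \gamma \le (w_N, z) \le r^2 N + r \sqrt{N}.
\]
Thus $N \ge \xi^2 / r^2$. Since $N$ is an integer, the choice of $r$ gives $N \ge \xi^2 / \rho^2$.

The ratio of the bounds equals $2 + 2/\xi + 1/\xi^2$, and $\xi \ge 1$ when $c \ge 2\gamma$.
\end{proof}

\begin{remark}
By Example~\ref{ex:Cones}, the worst-case number of updates has order $mc/\gamma$ both for $m$ scalar constraints and for a matrix inequality of order $m$. For a second order cone it does not depend on the dimension. Growing steps give a logarithmic dependence on $c$. If $h_n \ge 2^n \gamma$, then Lemma~\ref{lem:Perceptron} with $\lambda = c$ shows that at most $3/\rho^2$ updates have $h_n \ge c$. The total is therefore at most $3/\rho^2 + \max\{ 0, \log_2 (c/\gamma) \}$.
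\end{remark}

\section{Cones without the Overlap Property and Pointwise Constraints}
\label{sect:Beyond}

By Theorem~\ref{thm:Necessity}, without the overlap property the violations need not tend to zero in norm. If they are bounded, they still tend to zero in a weaker sense, and this suffices for the optimality of limit points.

\begin{theorem} \label{thm:Weak}
Let $i$ be generated by an inner product, and let $\mathcal{T}$ lie in the norm closure of $\{ (q, \cdot) \mid q \in Y \}$ in $Y^*$, as in Examples~\ref{ex:Cones} and \ref{ex:State}. Consider an infinite run satisfying \eqref{eq:Steps} for which $\{ \varphi(x_n) \}$ is bounded. Then
\[
  \langle \sigma, \varphi(x_n) \rangle \to 0 \quad \forall \sigma \in \mathcal{T}, \qquad f(x_n) \to \Theta_*, \qquad \Theta(\tau_n) \to \Theta_*.
\]
If $\{ \varphi(x_n) \}$ is relatively compact, then $\varphi(x_n) \to 0$. If $Q$ is closed and $f$ and $\langle \tau_1, \varphi(\cdot) \rangle$ are l.s.c.\ on $Q$, then every limit point of $\{ x_n \}$ is a globally optimal solution of $(\mathcal{P})$, and the existence of one implies $\Theta_* = f_*$.
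\end{theorem}

\begin{proof}
Let $\| y_n \| \le R$ with $R > 0$. Fix $q \in Y$ with $|q| = 1$ and $\eta \in (0, 1]$, and let $J = \{ n \mid (q, y_n) \ge \eta \}$. For $n \in J$ one has $\| y_n \| \ge \eta$. Hence $h_n \ge \gamma \eta$, and $\langle \tau_n - \tau_1, u_n \rangle \le \Delta / \eta$ by \eqref{eq:Delta}. Moreover, $|z| \ge (q, z) \ge \eta / R$ for all $z \in \co\{ u_n \mid n \in J \}$. By Lemma~\ref{lem:Perceptron} the set $J$ is finite. Applying this to $\pm q$ gives $(q, y_n) \to 0$. By density and boundedness, $\langle \sigma, y_n \rangle \to 0$ for all $\sigma \in \mathcal{T}$.

This is all that was used in the proof of Theorem~\ref{thm:Main} to find the limits of $f(x_n)$ and $\Theta(\tau_n)$. A limit point $y \in K$ of $\{ y_n \}$ satisfies $\langle \tau_1, y \rangle = 0$, so $y = 0$. Under the last assumptions, a limit point $x_*$ of $\{ x_n \}$ lies in $Q$ and satisfies $\langle \tau_1, \varphi(x_*) \rangle = 0$. Thus it is feasible, and $f_* \le f(x_*) \le \Theta_* \le f_*$.
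\end{proof}

It remains to relate exactness to boundedness of the parameters for pointwise constraints. Below $(\cdot, \cdot)$ and $\| \cdot \|_2$ denote the inner product and the norm of $L^2(0,1)$.

\begin{theorem} \label{thm:State}
Let $Y$, $K$, $\mathcal{T}$, and $i$ be as in Example~\ref{ex:State}.
\begin{enumerate}
\item Consider an infinite run satisfying \eqref{eq:Steps} for which $\{ \varphi(x_n) \}$ is bounded. If $\{ \tau_n \}$ is bounded in $L^1$, then it converges in $L^1$ to a maximizer of $\Theta$ on $\mathcal{T}$. If also $\Theta_* = f_*$, then $\Phi_\tau$ is globally exact.
\item For such a run, let $\tau_1 \in L^2$, $\sup_n h_n < +\infty$, and $\sum s_n \varepsilon_n < +\infty$. Then $\{ \tau_n \}$ converges in $L^2$ if and only if $\Theta$ has a square integrable maximizer on $\mathcal{T}$. In particular, it converges whenever there is a square integrable exact penalty parameter.
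\item Let $\tau_1 \in \mathcal{T} \cap L^2$ and $\sigma \in \mathcal{T} \setminus L^2$ be arbitrary. There is a problem with a linear objective function, a compact convex set $Q \subset C[0,1]$, and the constraint $x(t) \le 0$, $t \in [0,1]$, for which $\sigma$ is an exact penalty parameter, but $\tau_n(t) \to +\infty$ uniformly in $t$ along an error-free run with $s_n \equiv 1$. Along this run $h_n \le 1$, and $x_n$ converges to the optimal solution.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The sequence $\{ \tau_n \}$ is pointwise nondecreasing. By the monotone convergence theorem it converges in $L^1$ to some $\tau_* \in \mathcal{T}$. By Theorem~\ref{thm:Weak}, $\Theta(\tau_*) \ge \lim \Theta(\tau_n) = \Theta_*$. The last claim follows from \eqref{eq:Exact}.

2. The ``only if'' part follows from statement 1. Let $\sigma \in \mathcal{T} \cap L^2$ be a maximizer, and put $w_n = \tau_n - \tau_1$, $d_n = s_n y_n$, and $\Gamma = \sup_n h_n$. By \eqref{eq:Basic}, $(w_n, d_n) \le (\sigma, d_n) + s_n \varepsilon_n$. Since $0 \le d_n(t) \le \Gamma$, one also has $\| d_n \|_2^2 \le (\Gamma, d_n)$. Hence
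\[
  \| w_{n+1} \|_2^2 - \| w_n \|_2^2 \le (2\sigma + \Gamma, d_n) + 2 s_n \varepsilon_n.
\]
Summation gives $\| w_n \|_2^2 \le \| 2\sigma + \Gamma \|_2 \| w_n \|_2 + 2 \sum_k s_k \varepsilon_k$. Thus $\{ w_n \}$ is bounded in $L^2$. Being nonnegative and nondecreasing, it converges in $L^2$.

3. Put $\mu = \sigma / 2$. We claim that
\begin{equation} \label{eq:NotL2}
  \sup\big\{ \langle \mu, q \rangle \bigm| q \in K, \enspace \| q \|_2 \le 1 \big\} = +\infty.
\end{equation}
Otherwise, since $\mu \ge 0$, the functional $\langle \mu, \cdot \rangle$ would be bounded on $C[0,1]$ in the $L^2$ norm, and the Riesz representation theorem would give $\mu \in L^2$.

We define $\pi_k \in \mathcal{T} \cap L^2$, $z_k \in K$, and $N_k \in \mathbb{N}$ inductively, starting from $\pi_1 = \tau_1$. Since $\pi_k \in L^2$, by \eqref{eq:NotL2} there is $q \in K$ with $\| q \|_2 \le 1$ such that $v_k = 1 + q$ satisfies $\langle \mu - \pi_k, v_k \rangle \ge 4$. As $\| v_k \|_2 \le 2$, the number $\alpha_k = \langle \mu - \pi_k, v_k \rangle / \| v_k \|_2^2$ is at least $1$. Put
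\[
  \pi_{k+1} = \pi_k + \alpha_k v_k, \qquad z_k = \frac{\alpha_k}{N_k} v_k,
\]
where $N_k$ is so large that
\begin{equation} \label{eq:Small}
  \| z_k \| \le 1/k, \qquad \langle \mu, z_k \rangle \le \| z_j \|_2^2 \quad \forall j < k.
\end{equation}
By construction $\pi_{k+1} \ge \pi_k + 1$ and $\langle \pi_{k+1} - \mu, z_k \rangle = 0$.

Let $X = C[0,1]$, $M = -K$, $\varphi(x) = \max\{ x, 0 \}$, and $f(x) = - \langle \mu, x \rangle$. Let $Q$ be the closed convex hull of $\{ 0, z_1, z_2, \ldots \}$. It is compact, since $z_k \to 0$. One has $M \cap Q = \{ 0 \}$ and $\Phi_\tau(x) = \langle \tau - \mu, x \rangle$ on $Q$. Thus $\Theta(\mu) = 0 = f_*$, and $\sigma = 2\mu$ is an exact penalty parameter.

Let $\tau = \pi_k + l z_k$ for an integer $0 \le l < N_k$. Then
\[
  \Phi_\tau(z_k) = - (N_k - l) \| z_k \|_2^2 \le - \| z_k \|_2^2 < 0.
\]
For $j < k$ one has $\Phi_\tau(z_j) \ge \langle \pi_{j+1} - \mu, z_j \rangle = 0$. For $j > k$ one has $\Phi_\tau(z_j) \ge - \langle \mu, z_j \rangle \ge - \| z_k \|_2^2$ by \eqref{eq:Small}. So $z_k$ minimizes $\Phi_\tau$ on $Q$.

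Consequently, the sequence that repeats $z_1$ exactly $N_1$ times, then $z_2$ exactly $N_2$ times, and so on, is an error-free run with $s_n \equiv 1$. It converges to $0$, and $h_n \le 1$. Its penalty parameters are nondecreasing and pass through all the functions $\pi_k \ge k - 1$.
\end{proof}

\begin{remark}
One can take $\sigma(t) = t^{-1/2}$ in the last statement. Thus an exact penalty parameter that belongs to $L^p$ for every $p < 2$ does not prevent the adaptive weights from diverging at every point.
\end{remark}

\end{document}
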